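# Self-Generated Coverage: Sharp Wasserstein Exponents for Data-Free Diffusion Distillation

Claude

*Autonomous unpublished manuscript*

| Mixing ratio | $m=0$ | $0<m\le\frac12$ | $\frac12\le m<1$ | $m=1$ |
|---|---|---|---|---|
| Optimal exponent | no convergence | $\min\{\frac12,\frac2{2+a}\}$ | $\min\{m^2+(1-m)^2,\frac2{2+a}\}$ | $1$ |
| Growth of the constant with dimension | – | at least exponential | at least exponential | none |

*Table 1: The supremum of the exponents $\gamma$ for which squared Wasserstein error is $O(\text{loss}^\gamma)$, over exact flow-matching teachers and students with a fixed residual bound. The destination time has an atom at $0$ and a density proportional to $r^{a-1}$.*

## Abstract

Data-free distillation trains a flow map on states that the student produces itself, so a student can lower its loss by avoiding the regions where it errs. The existing guarantee for Consistent Distribution Matching Distillation excludes this behavior through a contiguity assumption and gives no rate. We show that fresh noise in the training states makes the assumption unnecessary, and we determine the optimal exponent relating Wasserstein error to the loss. For exact flow-matching teachers and bounded residuals, pure re-noising gives a **linear, dimension-free** bound. Mixing re-noised states with states on the student path lowers the exponent, which we compute for **every** mixing ratio. The constants do not depend on the data distribution or on any Lipschitz constant. The proof combines a self-bounding argument with a differential inequality for probability flow trajectories. We also obtain polynomial rates for arbitrary Lipschitz teachers, which may be learned or guided.

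## 1 Introduction

Flow and diffusion models generate samples by integrating a velocity field (Lipman et al., 2023). Flow map distillation replaces this integration with one or a few network evaluations (Song et al., 2023; Boffi et al., 2024; Geng et al., 2025). When the consistency residual is measured on the teacher's marginals, it controls the squared Wasserstein error linearly (Boffi et al., 2024; Rapakoulias et al., 2026). Sampling those marginals requires data or teacher rollouts.

Consistent Distribution Matching Distillation (CDMD; Fu et al., 2026) needs neither. It measures the residual on a mixture of a re-noised student sample and a point on the student path. Its main theorem states that vanishing loss implies Wasserstein convergence, provided that the teacher's state law is contiguous with respect to the student's. This hypothesis asks the student to cover the teacher, which is a large part of what training should accomplish. We therefore ask: *does the data-free loss certify coverage by itself, and at what rate?*

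We show that it does whenever the states contain fresh noise. An error of size $e$ can hide teacher states only at noise levels of order $e$ or below. A bounded residual acting on a short enough time interval cannot recreate an error of that size. The hidden part of the error can thus be absorbed into the part that the loss sees.

We make three contributions.

1. We prove that contiguity is automatic under mild conditions, and we replace the qualitative conclusion by non-asymptotic bounds with no coverage hypothesis.
2. We determine the optimal exponent for every mixing ratio, uniformly over data distributions with finite second moment (Table 1).
3. We construct smooth students showing that fresh noise, training at destination $r=0$, and the residual bound are each needed for a polynomial rate.

## 2 Background

**Teachers.** Let $z\sim p_1=\mathcal N(0,I_D)$. The teacher trajectory solves $\dot X_t=v(X_t,t)$ with $X_1=z$, and $p_t$ is the law of $X_t$. We consider two classes.

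- A teacher is *exact* if, for independent $x_0\sim p_0\in\mathcal P_2(\mathbb R^D)$ and $g\sim p_1$, the law $p_t$ is that of $(1-t)x_0+tg$ and $v(x,t)=\mathbb E[g-x_0\mid(1-t)x_0+tg=x]$. The data may be discrete, singular or unbounded.
- A teacher is *$K$-Lipschitz* if $v(\cdot,t)$ is $K$-Lipschitz and $|v(0,t)|\le K$ for all $t$. It need not come from a noising process.

**Students.** A student is an average velocity field $u_\theta(x,t,r)$. Its output at time $r$ is $Y_r=z-(1-r)u_\theta(z,1,r)$, with error $e_r=Y_r-X_r$. Its residual is

$$R(x,t,r)=u_\theta+(t-r)(\partial_tu_\theta+D_xu_\theta\,v)-v .$$

Integration along a teacher trajectory gives the known identity

$$e_r=-\int_r^1R(X_t,t,r)\,dt. \tag{1}$$

**Objective.** Draw $r\sim\nu$ on $[0,1)$, and then $t$ uniformly on $(r,1)$. Let $\hat x_t\sim q_t$ be the training state. Write $\mathsf P$ and $\mathsf Q_\theta$ for the laws of $(X_t,t,r)$ and $(\hat x_t,t,r)$. The loss and the two error measures are

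$$\mathcal L=\mathbb E_{\mathsf Q_\theta}|R|^2,\qquad \mathcal W=\int W_2^2(\operatorname{Law}Y_r,p_r)\,\nu(dr)\ \le\ \mathcal E=\int\mathbb E|e_r|^2\,\nu(dr).$$

We put $\nu_0=\nu(\{0\})$. Fu et al. (2026, Theorems 3.1 and A.1) prove that $\mathcal L(\theta_n)\to0$ implies $\mathcal W(\theta_n)\to0$ under two assumptions:

- the functions $|R_n|^2$ are uniformly integrable under $\mathsf P$;
- $\mathsf P$ is contiguous with respect to $(\mathsf Q_{\theta_n})$, meaning that $\mathsf Q_{\theta_n}(A_n)\to0$ implies $\mathsf P(A_n)\to0$.

They also identify the minimizer under mutual absolute continuity.

## 3 Self-Generated Coverage

We first place both CDMD state constructions in one family and state the guarantee. We then explain where the exponents come from.

### 3.1 Guarantees without a coverage assumption

**Training states.** For $\lambda\in[0,1]$, put $b_\lambda=1-t+\lambda t$ and $t_\lambda=\lambda t/b_\lambda$. The noise-to-signal ratio at $t_\lambda$ is $\lambda$ times that at $t$. Let $\mu$ be a finitely supported probability measure on $[0,1]$ with mean $1-m$, and let $\varepsilon\sim p_1$ be independent of $z$. Define

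$$\hat x_t=\int b_\lambda Y_{t_\lambda}\,\mu(d\lambda)+mt\varepsilon. \tag{2}$$

The choice $\mu=m\delta_0+(1-m)\delta_1$ gives Algorithm 1 of Fu et al.,

$$\hat x_t=m\big((1-t)Y_0+t\varepsilon\big)+(1-m)Y_t .$$

The choice $\mu=\delta_{1-m}$ gives their Eq. (6) with balancing time $s=t_{1-m}$.

**Rates.** For $0<m\le1$, define $\Gamma(m)$ by

$$\frac1{\Gamma(m)}=\min_{0\le\alpha\le1}\Big\{\alpha^2+\frac{(1-(1-m)\alpha)^2}{m^2}\Big\},\qquad\text{so}\qquad\Gamma(m)=\begin{cases}\frac12,&m\le\frac12,\\ m^2+(1-m)^2,&m\ge\frac12.\end{cases} \tag{3}$$

**Theorem 3.1 (Consistency with sharp exponents, simplified).** *Let the teacher be exact, let $\nu\ge c(\delta_0+r^{a-1}dr)$ with $a,c>0$, and suppose $|R|\le B$ almost surely under $\mathsf P$.*

*(a) If $m=1$, then $\mathcal W\le\nu_0^{-1}(B^2+2)^2e^{1+B^2/2}\,\mathcal L$.*

*(b) If $0<m<1$ and $0<\gamma<\min\{\Gamma(m),\frac2{2+a}\}$, then*

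$$\mathcal W\le e^{C(B^2+D\log2D)}\,\mathcal L^\gamma,\qquad C=C(\gamma,a,c,\mu).$$

*(c) If $\nu$ is also bounded above by a multiple of $\delta_0+r^{a-1}dr$, no larger exponent than $1$ in (a), or than the minimum in (b), is possible.*

The detailed theorem in Appendix A also treats general teachers, unbounded residuals and identification. The upper bounds apply to the one-step generator, whose squared Wasserstein error is at most $\mathcal W/\nu_0$. They persist, up to a constant, under any time sampler that dominates a multiple of ours, such as one that adds pairs with $r=t$.

**Averaging versus randomizing.** The ImageNet configuration of Fu et al. uses $m=\frac12$, where the exponent is at most $\frac12$. Suppose a fair coin instead selects one of the two states. The resulting loss is at least half of the loss for $m=1$, so it satisfies the linear, dimension-free bound.

### 3.2 Origin of the exponents

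**Absorbing the hidden error.** Let $T$ be the time a teacher trajectory spends in states that the student covers poorly. By (1), the error exceeds its visible part by at most $BT$. Conversely, coverage at time $t$ is lost only through errors larger than $\kappa t$, where $\kappa$ is a threshold of our choice. For $m=1$ this gives $\|T\|_2\le\|e_0\|_2/\kappa$. Any $\kappa>B$ closes the loop.

**The cost of mixing.** When $0<m<1$, even a perfect student generally has $q_t\ne p_t$, because (2) averages two independent sources of noise. In (3), $\alpha$ is the deviation of the trajectory and $(1-(1-m)\alpha)/m$ is that of the fresh noise, per unit deviation of the state to be covered. Lemma A.3 shows that curvature of the trajectories does not increase this cost, whatever the data distribution.

**The role of small destinations.** For $m<1$, the state also depends on outputs $Y_r$ with $r>0$. An error of size about $h$ at all destinations $r\le h$ costs about $h^{2+a}$, and it can hide a squared error $h^2$ at $r=0$. This produces the exponent $2/(2+a)$.

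## 4 Analytic Benchmarks

**Setup.** All lower bounds use the exact teacher with $p_0=\delta_0$, for which $v(x,t)=x/t$ and $X_t=tz$. The students are smooth for $t>0$ and satisfy $|R|\le B$ everywhere. Proofs are in Appendix B.

**Proposition 4.1 (Lower bounds).** *Fix any $B>0$. The following students exist, where $c',C'>0$ do not depend on $n$, $h$ or $D$.*

1. *(Tails.) If $m>0$ and $\nu_0>0$, then as $n\to\infty$ one can have $\mathcal W\ge e^{-n^2/2-O(n)}$ and $\mathcal L\le e^{-n^2/(2\Gamma(m))+O(n\log n)}$.*
2. *(Small destinations.) If $0<m<1$, $\nu_0>0$ and $\nu((0,h])=O(h^a)$, then as $h\to0$ one can have $\mathcal W\ge c'h^2$ and $\mathcal L\le C'h^{2+a}\log^2(1/h)$.*
3. *(Dimension.) If $0<m<1$ and $\nu_0>0$, then for large $D$ one can have $\mathcal W\ge c'$ and $\mathcal L\le B^2e^{-c'D}$.*
4. *(No fresh noise.) If $m=0$, then for every $\nu$ one can have $\mathcal W\ge c'$ and $\mathcal L\to0$.*
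5. *(Large residuals.) If $m=1$, $B\ge4$ and $k\ge1$, one can have $\mathbb E_{\mathsf P}|R|^k\le1$, $\mathcal W\ge\nu_0B^{2-2k}/4$ and $\mathcal L\le B^2e^{-(B-4)^2/8}$.*
6. *(No atom.) If $m=1$ and $\nu$ is uniform, then as $h\to0$ one can have $\mathcal W\ge c'h^3$ and $\mathcal L\le C'e^{-c'/h^2}$.*

**Consequences.** Items 1 and 2 prove Theorem 3.1(c), and items 3 and 4 complete Table 1. Item 5 with $k=1$ shows that the best constant for $m=1$ is $e^{\Theta(B^2)}$ at fixed $\nu$. For general $k$, it shows that no fixed moment bound can replace $|R|\le B$ in a polynomial rate. Item 6 shows that the atom at zero is needed even for the time-averaged error.

## 5 Related Work

**Bounds on teacher states.** Identity (1) is the basis of the Eulerian bound of Boffi et al. (2024), the MeanFlow bound of Rapakoulias et al. (2026), and the proof of Fu et al. (2026). Boffi et al. also note that any positive training density identifies the minimizer, and our identification statement is an instance of their remark. Lyu et al. (2023) and Chen et al. (2025) bound the error of consistency models from a loss on noised data. Wang et al. (2026) give a finite-sample analysis of MeanFlow, and observe that averaging over destinations can miss the error at a prescribed one. In these quantitative results, the training law does not depend on the student.

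**Bounds on student states.** Training on the learner's own states is classical in imitation learning (Ross et al., 2011). Li et al. (2026) apply it to flow maps. Their Theorem 1 assumes pointwise residual bounds along the teacher trajectory. The closest result to ours is the theorem of Fu et al. We know of no earlier rate for the states (2).

**Tools.** We use the Gibbs variational inequality (Dupuis and Ellis, 1997) and the Gaussian hockey-stick divergence, whose closed form is familiar from differential privacy (Balle and Wang, 2018). The coupling in Lemma A.4 was suggested by the characteristics of the classical Hopf–Lax formula.

## 6 Conclusion

With fresh noise and a bounded residual, the CDMD loss controls Wasserstein error without any assumption that the student covers the teacher. For exact teachers, the optimal exponent is an explicit function of the mixing ratio and the time sampler. Pure re-noising is the only member of the family (2) with a linear or dimension-free guarantee. The optimal exponent for guided teachers remains open.

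## Appendix A. Proofs

**Theorem A.1 (Consistency, identification and rates).** *Assume the characteristic regularity below, and use the states (2) with $m>0$.*

*(a) Suppose $p_t$ has a Lebesgue density for almost every $t$. Then $\mathcal L=0$ implies $u_\theta(X_t,t,r)=(X_t-X_r)/(t-r)$ almost surely.*

*Moreover, let $|R_n|^2$ be uniformly integrable under $\mathsf P$. Assume $\delta_0+dr\ll\nu$, or more generally that the sequence $(Y^{(n)}_{t_\lambda})_n$, with $t$ random, is tight for each $\lambda\in\operatorname{supp}\mu$. Then $\mathsf P$ is contiguous with respect to $(\mathsf Q_{\theta_n})$, and $\mathcal L(\theta_n)\to0$ implies $\mathcal E(\theta_n)\to0$.*

*(b) Let the teacher be exact, $m=1$ and $\nu_0>0$. For every student and all $0\le B<\kappa$,*

$$\sqrt{\mathcal E}\le\frac{\kappa}{(\kappa-B)\sqrt{\nu_0}}\Big(e^{\kappa^2/4}\sqrt{\mathcal L}+\big\|(|R|-B)_+\big\|_{L^2(\mathsf P)}\Big).$$

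*(c) Let the teacher be exact, $\nu\ge c(\delta_0+r^{a-1}dr)$, and $|R|\le B$ almost surely under $\mathsf P$. For $0<\gamma<\min\{\Gamma(m),\frac2{2+a}\}$,*

$$\mathcal E\le e^{C(B^2+D\log2D)}\mathcal L^\gamma,\qquad C=C(\gamma,a,c,\mu).$$

*(d) For a $K$-Lipschitz teacher, under the same assumptions on $\nu$ and $R$, the bound in (c) holds for some $\gamma=\gamma(K,m,a)>0$, with $C$ depending also on $K$.*

Theorem 3.1(a) follows from (b) with $\kappa^2=B^2+2$, since then $\kappa/(\kappa-B)\le\kappa^2$.

**Characteristic regularity.** We keep the standing assumptions of Fu et al. The teacher flow is measurable, almost every trajectory is an absolutely continuous solution on $[0,1]$, and $p_r\in\mathcal P_2$ for $\nu$-almost every $r$. The student is jointly measurable and is $C^1$ in $(x,t)$ for $t>r$. For $\nu\otimes p_1$-almost every $(r,z)$, the function $t\mapsto(t-r)u_\theta(X_t,t,r)$ extends absolutely continuously to $[r,1]$ and vanishes at $r$. The chain rule then gives

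$$(t-r)u_\theta(X_t,t,r)-(X_t-X_r)=\int_r^tR(X_s,s,r)\,ds. \tag{4}$$

At $t=1$ this is (1). In particular, $\mathcal E\le\mathbb E_{\mathsf P}|R|^2$.

**Notation.** We identify laws with their densities and write $\tilde D=D\log2D$. Put

$$L_r=\frac1{1-r}\int_r^1\mathbb E|R(\hat x_t,t,r)|^2dt,$$

so that $\mathcal L=\int L_r\,\nu(dr)$. We decompose the state as

$$\hat x_t=S_t+t\Delta_t+mt\varepsilon,\qquad S_t=\int b_\lambda X_{t_\lambda}\,\mu(d\lambda),\qquad\Delta_t=\frac1t\int b_\lambda e_{t_\lambda}\,\mu(d\lambda).$$

Note that $1-t\le b_\lambda\le1$, $\lambda t\le t_\lambda\le t$ and $dt_\lambda/dt\ge\lambda$.

We use two elementary facts. For measurable $\omega:[0,1]\to[0,1]$,

$$\Big(\int_0^1\omega(t)\,dt\Big)^2=2\int_0^1\omega(t)\int_0^t\omega(s)\,ds\,dt\le2\int_0^1t\,\omega(t)\,dt. \tag{5}$$

For probability measures $\pi,\pi_0$ and $F\in L^1(\pi)$, the Gibbs inequality states that

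$$\mathbb E_\pi F\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^F. \tag{6}$$

### A.1 Proof of part (a)

Since $m>0$, each $q_t$ has a positive density. Thus $\mathcal L=0$ gives $R=0$ almost surely under $\mathsf P$, and (4) proves identification.

Suppose $\delta_0+dr\ll\nu$. Uniform integrability gives $\sup_n\mathcal E(\theta_n)<\infty$, so $(e^{(n)}_r)$ is tight under $\nu\otimes p_1$. Tightness is preserved by a fixed absolutely continuous change of measure. The law of $t_\lambda$ is either $\delta_0$ or has a density, so $(Y^{(n)}_{t_\lambda})$ is tight.

Under either hypothesis, the centers $\hat x^{(n)}_t-mt\varepsilon$ are therefore tight. Fix $\eta>0$ and choose $M$ so that each center has norm above $M$ with probability at most $\eta$. Let $I_n$ be the set of $t$ at which the conditional probability of this event is at most $\frac12$. Then $\Pr(t\notin I_n)\le2\eta$, and for $t\in I_n$,

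$$q^{(n)}_t(x)\ge w(x,t):=\tfrac12(2\pi m^2t^2)^{-D/2}e^{-(|x|+M)^2/(2m^2t^2)}.$$

Let $\mathsf M$ be the finite measure obtained by integrating $w(x,t)\,dx$ against the law of $(t,r)$. It does not depend on $n$, and $\mathsf P\ll\mathsf M$. If $\mathsf Q_{\theta_n}(A_n)\to0$, then $\mathsf M(A_n\cap\{t\in I_n\})\to0$, so $\limsup_n\mathsf P(A_n)\le2\eta$. This proves contiguity.

The last step is that of Fu et al. Vanishing loss and contiguity give $R_n\to0$ in $\mathsf P$-probability, and uniform integrability gives $\mathcal E(\theta_n)\le\mathbb E_{\mathsf P}|R_n|^2\to0$. ∎

### A.2 Proof of part (b)

Put $\Lambda=e^{\kappa^2/2}$, $\omega_t=(1-\Lambda q_t/p_t)_+$ and $T=\int_0^1\omega_t(X_t)\,dt$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Consider Gaussian densities $f,f'$ with identity covariance and means at distance $s$. Integrating over the half-space $\{f>\Lambda f'\}$ gives

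$$\int(f-\Lambda f')_+=\mathsf h(s):=\Phi\Big(\frac s2-\frac{\kappa^2}{2s}\Big)-\Lambda\,\Phi\Big(-\frac s2-\frac{\kappa^2}{2s}\Big).$$

Here $\mathsf h(0)=0$, $\mathsf h(\infty)=1$, and $\mathsf h'(s)=\varphi(\frac s2-\frac{\kappa^2}{2s})=\mathsf h'(\kappa^2/s)$. Substituting $s\mapsto\kappa^2/s$ shows that $\int_0^\infty s^{-2}\mathsf h'(s)\,ds=\kappa^{-2}$. Hence, by Tonelli's theorem,

$$\int_0^\infty2\sigma\,\mathsf h(d/\sigma)\,d\sigma=d^2/\kappa^2\qquad(d\ge0). \tag{7}$$

The laws $p_t$ and $q_t$ are mixtures over $z$ of $\mathcal N((1-t)X_0,t^2I)$ and $\mathcal N((1-t)Y_0,t^2I)$. With $\sigma=t/(1-t)$, convexity of the positive part gives

$$\mathbb E\,\omega_t(X_t)=\int(p_t-\Lambda q_t)_+\le\mathbb E\,\mathsf h(|e_0|/\sigma).$$

Since $t\,dt\le\sigma\,d\sigma$, (5) and (7) yield $\|T\|_2\le\|e_0\|_2/\kappa$.

Next, $|R|\le(1-\omega_t)|R|+(|R|-B)_++B\omega_t$ and $(1-\omega_t)p_t\le\Lambda q_t$. By (1), $\|e_r\|_2\le a_r+B\|T\|_2$ for $\nu$-almost every $r$, where

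$$a_r=\sqrt{\Lambda L_r}+\Big(\frac1{1-r}\int_r^1\mathbb E\big(|R(X_t,t,r)|-B\big)_+^2dt\Big)^{1/2}.$$

As $\nu_0>0$, this holds at $r=0$. Since $T\le1$, we may rearrange to get $\|T\|_2\le a_0/(\kappa-B)$. Using $a_0\le\|a\|_{L^2(\nu)}/\sqrt{\nu_0}$, we obtain

$$\sqrt{\mathcal E}\le\|a\|_{L^2(\nu)}+\frac{Ba_0}{\kappa-B}\le\frac{\kappa\,\|a\|_{L^2(\nu)}}{(\kappa-B)\sqrt{\nu_0}}.$$

The triangle inequality in $L^2(\nu)$ completes the proof. ∎

### A.3 From coverage to a rate

Let $0<\gamma'<1$ and $\beta=\gamma'/(1-\gamma')$. We say that the teacher and sampler have *robust coverage of order $\gamma'$* if there are $C_0,C_1$ with the following property. For every student and every $\kappa\ge2$, there is a jointly measurable family of sets $U_t$ such that

$$p_t(U_t)\le C_0\Pr(|\Delta_t|>\kappa),\qquad\int_{U_t^c}p_t\Big(\frac{p_t}{q_t}\Big)^\beta\le e^{C_1(\kappa^2+\tilde D)}. \tag{8}$$

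It is essential that $C_0$ does not depend on $\kappa$.

**Lemma A.2.** *Assume robust coverage of order $\gamma'$, and the conditions on $\nu$ and $R$ in part (c). If $0<\gamma\le\gamma'$ and $\gamma(a+\max\{2,1/\gamma'\})<2$, then $\mathcal E\le e^{C(B^2+\tilde D)}\mathcal L^\gamma$, where $C$ depends only on $\gamma,\gamma',a,c,\mu,C_0,C_1$.*

*Proof.* Since $\mathcal E\le B^2$, we may assume $\mathcal L\le1$. Take $\kappa^2=4+8C_0B^2$. Below, $M$ denotes varying constants of the form $e^{C(B^2+\tilde D)}$. Set

$$T=\int_0^1\mathbf 1_{U_t}(X_t)\,dt,\qquad A_r=\int_r^1|R(X_t,t,r)|\,\mathbf 1_{U_t^c}(X_t)\,dt.$$

By (1), $|e_r|\le A_r+BT$ for $\nu$-almost every $r$. This includes $r=0$ and Lebesgue-almost every $r$.

*The visible part.* For $F\ge0$, Hölder's inequality and (8) give

$$\int_{U_t^c}F^{\gamma'}p_t\le\Big(\int Fq_t\Big)^{\gamma'}\Big(\int_{U_t^c}p_t(p_t/q_t)^\beta\Big)^{1-\gamma'}\le M\Big(\int Fq_t\Big)^{\gamma'}.$$

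Take $F=|R|^2$ and $k=\max\{1,2\gamma'\}$. By Jensen's inequality, $|R|^k\le B^{k-2\gamma'}|R|^{2\gamma'}$ and $A_r\le B$, we get

$$\mathbb EA_r^k\le ML_r^{\gamma'},\qquad\mathbb EA_r^2\le ML_r^{\gamma'}. \tag{9}$$

*The hidden part.* If $|\Delta_t|>\kappa$, then either $BT>\kappa t/2$ or $A_{t_\lambda}>t$ for some $\lambda\in\operatorname{supp}\mu$. By (5) and (8),

$$\mathbb ET^2\le\frac{4C_0B^2}{\kappa^2}\mathbb ET^2+2C_0\sum_{\lambda\in\operatorname{supp}\mu}I_\lambda,\qquad I_\lambda=\int_0^1t\Pr(A_{t_\lambda}>t)\,dt.$$

The first coefficient is at most $\frac12$, so $\mathbb ET^2\le4C_0\sum_\lambda I_\lambda$.

For $\lambda=0$, (9) and $L_0\le\mathcal L/c$ give $I_0\le\frac12\mathbb EA_0^2\le M\mathcal L^\gamma$.

For $\lambda>0$, put $j=k\gamma/\gamma'$, so that $j+a\gamma<2$. A probability is at most its $(\gamma/\gamma')$-th power, so Markov's inequality and (9) give $\Pr(A_r>t)\le ML_r^\gamma t^{-j}$. Substituting $r=t_\lambda$ and applying Hölder's inequality,

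$$I_\lambda\le M\int_0^1r^{1-j}L_r^\gamma\,dr\le M\Big(\int_0^1L_r\,r^{a-1}dr\Big)^\gamma\Big(\int_0^1r^{\frac{1-j-\gamma(a-1)}{1-\gamma}}dr\Big)^{1-\gamma}.$$

The last integral converges because $j+a\gamma<2$. Thus $\mathbb ET^2\le M\mathcal L^\gamma$, and

$$\mathcal E\le2\int\mathbb EA_r^2\,\nu(dr)+2B^2\,\mathbb ET^2\le M\mathcal L^\gamma.\qquad∎$$

### A.4 Trajectories of an exact teacher

Fix $t\in(0,1)$. Define $Z_\lambda=b_\lambda X_{t_\lambda}/t$ for $\lambda\in[0,1]$, and put $y=(1-t)x_0/t$. Differentiation gives $Z'_\lambda=X_{t_\lambda}+(1-t_\lambda)v(X_{t_\lambda},t_\lambda)$. For an exact teacher it follows that

$$Z_\lambda\overset{d}{=}y+\lambda g,\qquad Z'_\lambda=\mathbb E[g\mid y+\lambda g=w]\big|_{w=Z_\lambda}\quad\text{for a.e. }\lambda. \tag{10}$$

In particular, $\mathbb E|Z'_\lambda|^2\le D$. The next lemma controls entire trajectories under a change of the initial law.

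**Lemma A.3.** *Let $x\in\mathbb R^D$ and $\tau>1$, and let $\pi$ be a law for $z$ with bounded density relative to $p_1$. Define*

$$\ell(\lambda)^2=\mathbb E_\pi|x-Z_\lambda|^2,\qquad\Psi(x)=-\log\mathbb E\,e^{-|x-y|^2/(2\tau)},$$

$$\Upsilon=2\tau\big(\Psi(x)-\mathrm{KL}(\pi\|p_1)\big)+\tau D\log(1-1/\tau).$$

*For all $\alpha\in(0,1)$ and $\lambda\in[0,1]$, the radicand below is nonnegative and*

$$(1-\alpha^2)\,\ell(\lambda)\le(1-\lambda\alpha)\,\ell(\alpha)+|\lambda-\alpha|\sqrt{\ell(\alpha)^2-(1-\alpha^2)\Upsilon}.$$

*Proof.* By (10) and boundedness of the density, $\ell^2$ is absolutely continuous on $[0,1]$. It is positive for $\lambda>0$, because $Z_\lambda$ then has a density.

Let $h_\lambda(Z_\lambda)=\mathbb E[d\pi/dp_1\mid Z_\lambda]$. Write $\tilde{\mathbb E}$ for expectation under the law of $(y,g)$ reweighted by $h_\lambda(y+\lambda g)$. By conditional Jensen, the relative entropy of this reweighting is at most $\mathrm{KL}(\pi\|p_1)$. Apply (6) to $F=(|g|^2-|x-y|^2)/(2\tau)$. Since $y$ and $g$ are independent before reweighting, we obtain

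$$\tilde{\mathbb E}|x-y|^2-\tilde{\mathbb E}|g|^2\ge\Upsilon. \tag{11}$$

Put $\xi=x-y-\lambda g$. By (10), $\tilde{\mathbb E}|\xi|^2=\ell^2$ and $\tilde{\mathbb E}\langle\xi,g\rangle=-\ell\ell'$ for almost every $\lambda$. Cauchy–Schwarz then gives $\tilde{\mathbb E}|g|^2\ge(\ell')^2$. Expanding $x-y=\xi+\lambda g$ in (11) yields

$$\ell^2-2\lambda\ell\ell'-(1-\lambda^2)(\ell')^2\ge\Upsilon.$$

Set $\lambda=\tanh s$ and $w(s)=\ell(\tanh s)\cosh s$ for $s>0$. The inequality becomes

$$w^2-(w')^2\ge\Upsilon.$$

By continuity $w^2\ge\Upsilon$ everywhere, which proves that the radicand is nonnegative.

Fix $\Upsilon'<\Upsilon$ and let $G=w+\sqrt{w^2-\Upsilon'}$. Then $|(\log G)'|=|w'|/\sqrt{w^2-\Upsilon'}\le1$. Also $w=(G+\Upsilon'/G)/2$, which increases in $G$ on $\{G>0,\ G^2\ge\Upsilon'\}$. Let $\alpha=\tanh s_*$. The bound $G(s)\le G(s_*)e^{|s-s_*|}$ gives

$$w(s)\le w(s_*)\cosh(s-s_*)+\sqrt{w(s_*)^2-\Upsilon'}\,\sinh|s-s_*|.$$

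Let $\Upsilon'\uparrow\Upsilon$, divide by $\cosh s$, and use

$$\frac{\cosh(s-s_*)}{\cosh s}=\frac{1-\lambda\alpha}{\sqrt{1-\alpha^2}},\qquad\frac{\sinh|s-s_*|}{\cosh s}=\frac{|\lambda-\alpha|}{\sqrt{1-\alpha^2}}.$$

This proves the claim for $0<\lambda<1$. The endpoints follow by continuity. ∎

### A.5 Proof of part (c)

**Lemma A.4.** *An exact teacher has robust coverage of every order $\gamma'<\Gamma(m)$, with $C_0,C_1$ depending only on $m$ and $\gamma'$.*

*Proof.* By (3), choose $\alpha\in(0,1)$ with

$$J:=\alpha^2+\frac{(1-(1-m)\alpha)^2}{m^2}<\frac1{\gamma'}.$$

Then $0\le\beta(J-1)<1$. Let $\eta\in(0,\frac12]$ be a constant fixed below, and put $\tau=1+\eta/D$ and $s^2=\tau-\alpha^2$. Constants $C$ depend only on $m,\gamma',\alpha,\eta$.

The inequalities (8) are invariant under rescaling, so we divide all states by $t$. Let $p$ be the density of $y+g$. Let $q$ be the density of $\bar Z+\Delta_t+m\varepsilon$, where $\bar Z=\int Z_\lambda\,\mu(d\lambda)$.

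*The coupling.* Let $V=Z_\alpha+s\varepsilon'$, with $\varepsilon'$ an independent standard Gaussian. Then $V$ has the law of $y+\sqrt\tau g$, with density $\bar p=(2\pi\tau)^{-D/2}e^{-\Psi}$. Moreover, $p\le\tau^{D/2}\bar p\le2\bar p$.

Let $\pi_x$ be the law of $z$ given $V=x$. It has the bounded density

$$\frac{d\pi_x}{dp_1}=(\tau/s^2)^{D/2}\exp\Big(\Psi(x)-\frac{|x-Z_\alpha|^2}{2s^2}\Big).$$

Put $\Omega=\{|\Delta_t|\le\kappa\}$ and $U=\{x:\pi_x(\Omega^c)>\eta\}$. These sets are jointly measurable with $t$. Since $\pi_V$ averages to $p_1$, Markov's inequality gives

$$p(U)\le2\bar p(U)\le(2/\eta)\Pr(\Omega^c).$$

This is the first inequality in (8).

*The distance to the center.* Fix $x\notin U$. Let $\pi=\pi_x(\cdot\mid\Omega)$ and $\bar\varepsilon^2=\mathbb E_\pi|x-Z_\alpha|^2/s^2$. Since $\pi_x(\Omega)\ge\frac12$, the density formula gives

$$\mathrm{KL}(\pi\|p_1)\le\Psi(x)-\bar\varepsilon^2/2+CD. \tag{12}$$

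In Lemma A.3 we therefore have $\ell(\alpha)=s\bar\varepsilon$ and $\Upsilon\ge\tau\bar\varepsilon^2-C\tilde D$. The leading terms of the radicand cancel:

$$\ell(\alpha)^2-(1-\alpha^2)\Upsilon\le\alpha^2(\tau-1)\bar\varepsilon^2+C\tilde D\le\eta\bar\varepsilon^2+C\tilde D.$$

Integrate the conclusion of Lemma A.3 against $\mu$, whose mean is $1-m$. By Minkowski's inequality,

$$\|x-\bar Z\|_{L^2(\pi)}\le A_\eta\bar\varepsilon+C\sqrt{\tilde D},\qquad A_\eta=\frac{\sqrt{1-\alpha^2+\eta}\,(1-(1-m)\alpha)+\sqrt\eta}{1-\alpha^2}. \tag{13}$$

*The density ratio.* Inequality (6) gives

$$\log q(x)\ge-\frac D2\log(2\pi m^2)-\frac{\mathbb E_\pi|x-\bar Z-\Delta_t|^2}{2m^2}-\mathrm{KL}(\pi\|p_1).$$

Under $\pi$ we have $|\Delta_t|\le\kappa$. Combining (12), (13) and Young's inequality,

$$\log\frac{\bar p(x)}{q(x)}\le\Big(\frac{(1+\eta)A_\eta^2}{m^2}-1\Big)\frac{\bar\varepsilon^2}2+C(\kappa^2+\tilde D). \tag{14}$$

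The coefficient in parentheses decreases to $(J-1)/(1-\alpha^2)\ge0$ as $\eta\downarrow0$.

*Integration.* The pair $(Z_\alpha,\varepsilon')$ has the law of $(y+\alpha g,\varepsilon')$. In this representation $V=y+\sqrt\tau\,g'$, where $g'=(\alpha g+s\varepsilon')/\sqrt\tau$ is standard Gaussian. Given $(y,g')$, the vector $\varepsilon'$ is Gaussian with mean $sg'/\sqrt\tau$ and covariance $(\alpha^2/\tau)I$. With $d(x)^2=\mathbb E[|g'|^2\mid V=x]$, it follows that

$$\bar\varepsilon^2\le\frac{\mathbb E[|\varepsilon'|^2\mid V=x]}{1-\eta}\le\frac{(1-\alpha^2+\eta)\,d(x)^2+D}{1-\eta}.$$

Thus (14) becomes $\log(\bar p/q)\le j_\eta d^2/2+C(\kappa^2+\tilde D)$ on $U^c$, where $j_\eta$ depends only on $m,\alpha,\eta$ and tends to $J-1$ as $\eta\downarrow0$. Fix $\eta$ with $\beta j_\eta<1$. Conditional Jensen gives

$$\int_{U^c}p\,(p/q)^\beta\le2^{1+\beta}e^{C(\kappa^2+\tilde D)}\,\mathbb E\,e^{\beta j_\eta|g'|^2/2}.$$

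The expectation equals $(1-\beta j_\eta)^{-D/2}$, which proves the second inequality in (8). ∎

Now let $\gamma<\min\{\Gamma(m),\frac2{2+a}\}$. Since $\Gamma(m)\ge\frac12$, we can choose $\gamma'\in(\gamma,\Gamma(m))$ with $\gamma(a+\max\{2,1/\gamma'\})<2$. Lemmas A.2 and A.4 prove part (c). ∎

### A.6 Proof of part (d)

By Lemma A.2, it suffices to prove robust coverage of some order depending only on $K$ and $m$.

By Grönwall's inequality, $z\mapsto X_t(z)$ and its inverse are $e^K$-Lipschitz, and $|X_t|+|\dot X_t|\le C_K(1+|z|)$. Since $|b_\lambda-1|\le t$ and $|t_\lambda-t|\le t$, we have $|S_t-X_t|\le C_Kt(1+|z|)$, after enlarging $C_K$.

Let $V=X_t(\sqrt{1-t^2}\,z+t\varepsilon')$, which has law $p_t$. Its conditional density given $z$ is at most $e^{KD}(2\pi t^2)^{-D/2}$. Enlarging $C_K$ again,

$$F:=\frac{|V-S_t|^2}{m^2t^2}\le\frac{C_K}{m^2}\big(1+|z|^2+|\varepsilon'|^2\big).$$

Let $\Omega=\{|\Delta_t|\le\kappa\}$ and $U_t=\{x:\Pr(\Omega^c\mid V=x)>\frac12\}$. Then $p_t(U_t)\le2\Pr(\Omega^c)$. The bound on the conditional density and Bayes' formula give

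$$\frac{q_t(x)}{p_t(x)}\ge e^{-KD-\kappa^2/m^2}\,\mathbb E[\mathbf 1_\Omega e^{-F}\mid V=x].$$

For $x\notin U_t$, Jensen's inequality conditional on $\Omega$ yields

$$\log\frac{p_t(x)}{q_t(x)}\le KD+\frac{\kappa^2}{m^2}+\log2+2\,\mathbb E[F\mid V=x].$$

Take $\beta=m^2/(8C_K)$. Then $\mathbb E\,e^{2\beta F}\le e^{1/4}2^D$, and conditional Jensen proves (8). ∎

## Appendix B. More on the Analytic Benchmarks

We prove Proposition 4.1. Let $H(\xi,t,r)$ be a smooth scalar function with $0\le H\le B$, and let $\mathbf e_1$ be the first basis vector. Define

$$u_\theta(x,t,r)=\frac xt+\frac{\mathbf e_1}{t-r}\int_r^tH(x/t,s,r)\,ds.$$

The ratio $x/t$ is constant along teacher trajectories. Hence characteristic regularity holds, and

$$R(x,t,r)=H(x/t,t,r)\,\mathbf e_1,\qquad e_r=-\mathbf e_1\int_r^1H(z,s,r)\,ds,\qquad\frac{\hat x_t}t=N+\Delta_t .$$

Here $N=(1-m)z+m\varepsilon$ is Gaussian with coordinate variance $\rho=m^2+(1-m)^2\le1$.

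Except in item 3, $H$ depends only on the first coordinate of $\xi$, so we take $D=1$. Then $\Delta_t\le0$. We use the bounds

$$\mathcal W\ge\nu_0\,\mathbb E|e_0|^2,\qquad\mathcal W\ge\int|\mathbb Ee_r|^2\,\nu(dr).$$

The first holds because $p_0=\delta_0$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi(s)=\chi(2-2s)$, which is $1$ for $s\le\frac12$ and $0$ for $s\ge1$.

**1. Tails.** Let $\vartheta(t)=2n+\log(t+e^{-n})\ge n$ and $H=B\chi(\xi-\vartheta(t))$. If $z\ge n+2$, then $H=B$ for all $t\le e^{-n}$. Therefore

$$\mathcal W\ge\nu_0B^2e^{-2n}\,\Phi(-n-2)=e^{-n^2/2-O(n)}.$$

A nonzero training residual requires $N+\Delta_t>\vartheta(t)$. For large $n$, we bound the probability of this event in three cases. Put $w=1+2\log n$.

- If $t>n^{-2}$, then $\vartheta(t)\ge3n/2$, so the probability is at most $e^{-n^2}$.
- If $t\le n^{-2}$ and $z>\vartheta(t)+w$, then $H(z,s,\cdot)=B$ for $s\in[t,n^2t]$. Hence $\Delta_t\le-B(n^2-1)/2$. The event requires $N>2n$, which has probability at most $e^{-2n^2}$.
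- Otherwise, $N>\vartheta(t)$ and $z\le\vartheta(t)+w$. For $m\ge\frac12$, the probability is at most $e^{-n^2/(2\rho)}$. For $m<\frac12$, the identity $m(z+\varepsilon)=N-(1-2m)z$ gives $z+\varepsilon>2n-w/m$. This has probability at most $e^{-n^2+O(n\log n)}$.

Since $\Gamma(m)\ge\frac12$, these estimates give the stated bound on $\mathcal L$.

**2. Small destinations.** Since $m<1$, the measure $\mu$ has an atom $\lambda>0$, of mass $\mu_*$ say. Put $w=\log(1/h)$ and $h_1=h^{2+a}$, and define

$$H=wh\,\psi\Big(\frac r{2h}\Big)\chi\Big(\frac r{h_1}\Big)+\frac B2\,\psi\Big(\frac th\Big)\chi(\xi).$$

For small $h$ we have $H\le B$. When $z\ge1$, $|e_0|\ge Bh/4$, so $\mathcal W\ge c'h^2$.

The first summand is nonzero only for $0<r<2h$, so it contributes $O(w^2h^{2+a})$ to the loss. For the second summand, the times $t<h_1/\lambda$ have probability at most $h_1/\lambda$. If $h_1/\lambda\le t\le h$, then $t_\lambda\in[h_1,h]$, and so $\Delta_t\le-\mu_*w/4$. The second summand is then nonzero with probability at most $e^{-\mu_*^2w^2/32}=o(h^{2+a})$.

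**3. Dimension.** Choose $s\in(\sqrt\rho,1)$ and let $H=B\chi(4t-1)\chi(|\xi|-s\sqrt D)$. With probability tending to one, $|z|\ge s\sqrt D+1$, and then $|e_0|\ge B/2$.

For $t\ge\frac14$ we have $|\Delta_t|\le4B$. A nonzero training residual therefore requires $|N|>s\sqrt D-4B$. By the chi-squared Chernoff bound, this has probability at most $e^{-c'D}$.

**4. No fresh noise.** Here $\hat x_t=Y_t$. Choose the following smooth functions.

- $\omega_n$ takes values in $[0,1]$, vanishes on the lattice $\mathbb Z/n$, and equals $1$ at distance at least $n^{-2}$ from it.
- $\varrho_n$ satisfies $|\varrho_n|\le1/n$, and $w+\varrho_n(w)\in\mathbb Z/n$ whenever $w$ is at distance at least $n^{-2}$ from the midpoints of the lattice.
- $\zeta_n$ takes values in $[0,1]$, is compactly supported in $(0,1-n^{-1/2})$, and eventually equals $1$ at each point of $(0,1)$.

Define

$$H=\omega_n(\xi)\Big[\frac B2-\zeta_n(r)\frac r{1-r}\,\varrho_n\Big(\xi-\frac{B(1-r)}{2r}\Big)\Big].$$

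The bracket is within $n^{-1/2}$ of $B/2$. Thus $0\le H\le B$ for large $n$, and $\mathbb Ee_r\to-B(1-r)/2$. It follows that $\liminf_n\mathcal W>0$.

Fix $t\in(0,1)$ and put $w=z-B(1-t)/(2t)$. With probability tending to one, $\omega_n(z)=\zeta_n(t)=1$ and $Y_t/t=w+\varrho_n(w)\in\mathbb Z/n$. The residual vanishes at such states. Dominated convergence gives $\mathcal L\to0$.

**5. Large residuals.** Let $h=B^{-k}$ and $H=B\,\chi(B(1-t/h))\,\chi(\xi+B/2)$. The residual vanishes for $t\ge h$, so $\mathbb E_{\mathsf P}|R|^k\le B^kh=1$.

If $z\ge1-B/2$, then $-e_0\ge(B-1)h$. This event has probability at least $\frac12$, which gives the bound on $\mathcal W$. On the same event, for $t\le h$,

$$\hat x_t/t\le\varepsilon-(1-h)(B-1)\le\varepsilon-B+2.$$

Hence $\mathcal L\le B^2[\Phi(1-B/2)+\Phi(2-B/2)]\le B^2e^{-(B-4)^2/8}$.

**6. No atom.** Let $h_1=e^{-1/h^2}$ and $H=\frac B2\psi(r/h_1)+\frac B2\psi(t/h)\chi(\xi)$. Then $e_0\le-B/2$, so $\hat x_t/t\le\varepsilon-B/(4h)$ for $t\le h\le\frac12$. Therefore $\mathcal L\le B^2\big(h_1+e^{-B^2/(32h^2)}\big)$.

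For $r\le h/4$ we have $|\mathbb Ee_r|\ge Bh\,\Phi(-1)/8$, which gives $\mathcal W\ge c'h^3$. ∎

## Appendix C. Limitations

Our results concern the value of the population loss. They do not address stop-gradient optimization or finite samples. They are worst-case statements, so they are compatible with the empirical advantage that Fu et al. report for $m=\frac12$.

The bound for $m=1$ is dimension-free at fixed $B$, but $B$ may grow with $D$ in practice. The rates need an atom at $r=0$, which a purely logit-normal time sampler lacks.

For $0<m<1$, we determine the supremum of the valid exponents but do not decide whether it is attained. Gaps also remain in the constants, between $e^{B^2/8}$ and $e^{B^2/2}$ at leading order, and between $e^{c'D}$ and $e^{CD\log2D}$. We do not claim that the exponent for Lipschitz teachers is optimal.
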